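\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{exam}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\def\ex{{\rm E\,}}
\def\R{\mathbb R}
\def\T{\mathbb T}
\def\re{\mathop{\rm Re}\nolimits}
\def\im{\mathop{\rm Im}\nolimits}

\begin{document}

\title{Bivariate Uniform Deconvolution\\ for Every Convex Body}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the minimax rate for estimating a bivariate density at a point when the additive errors are uniform on an arbitrary planar convex body $K$. Let $\ell_h(\theta)$ be the total length of the two chords of $K$ at depth $h$ in direction $\theta$. Over $\beta$-H\"older densities with an exponential moment, the minimax mean squared error is of order $h^{2\beta}$, where $nh^{2\beta+4}=\int\ell_h(\theta)^{-2}d\theta$. No smoothness or symmetry of $K$ is assumed. Without any tail condition, a ridge estimator attains this rate up to a factor $\log^2n$ for every $K$, and attains it exactly if the boundary contains a curved arc. We characterize the bodies with the slowest and the fastest rate, and find a phase transition for $\ell_p$ discs at $p=3/2$. The main tool is a negative moment estimate for the Fourier transform of a convex body.
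\end{abstract}

\section{Introduction}

Suppose that we observe $X_j=Y_j+Z_j$, $j=1,\ldots,n$, where all $Y_j$ and $Z_j$ are independent, the $Y_j$ have an unknown density $f$, and the errors $Z_j$ have a known density $k$. Write $\phi_u(\xi)=\int e^{i\xi\cdot y}u(y)dy$. The density $g=k*f$ of the data then satisfies
\begin{equation}
\phi_g=\phi_k\phi_f .
\end{equation}

We begin with the univariate case. If $\phi_k$ never vanishes one can divide by it, and its decay determines the best rate for estimating $f$; see Fan (1991). For uniform errors $\phi_k$ has infinitely many zeros. Groeneboom and Jongbloed (2003) avoid the division by {\em maximum likelihood}, and Van Es (2011) avoids it by {\em inversion formulas} that sum shifted copies of $g$. Hall and Meister (2007) regularize it with a {\em ridge}. Delaigle and Meister (2011) and Belomestny and Goldenshluger (2021) treat errors for which the zeros lie in arithmetic progressions. Zeros are not always harmless. Goldenshluger and Kim (2021) show that the double zeros of the triangular law cost a power of $n$ if the tails of $f$ are unrestricted.

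\bigskip

Multivariate theory usually excludes zeros, as in Comte and Lacour (2013) and Scricciolo (2026). Our starting point is the paper of Bene\v{s}ov\'a, Van Es and Tegelaar (2011), who consider errors that are uniform on the unit square. They find one inversion formula for each corner, and obtain estimators with variance of order $1/(nh^6)$ at bandwidth $h$, with no moment condition on $f$. Their formulas are telescoping sums, which exist because translates of a square tile a quadrant.

On the line all convex bodies are intervals. In the plane there is a different uniform deconvolution problem for every convex shape $K$. A disc arises when locations are displaced at random within a given radius, and a hexagon when they are rounded to a randomly shifted hexagonal grid. In general nothing telescopes, and the zero set of $\phi_k$ is not known. Two questions then arise. How does the attainable accuracy depend on the shape? And is the freedom from tail conditions special to the square?

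Let $\ell_h(\theta)$ be the sum of the lengths of the two chords of $K$ that are orthogonal to the direction $\theta$ and lie at distance $h$ from the two supporting lines. We show that the role of $h^{-6}$ is taken by
\begin{equation}\label{V}
V(h)=\frac1{h^4}\int_0^{2\pi}\frac{d\theta}{\ell_h(\theta)^2}.
\end{equation}
For every planar convex body the minimax risk is found by balancing $V(h)/n$ against the squared bias (Theorem \ref{main}). Dropping all tail conditions costs at most a factor $\log^2n$, and it costs nothing if the boundary has a curved part (Theorem \ref{notail}).

\bigskip

Chord lengths are a familiar tool in Fourier analysis. Podkorytov (1991) proved that $|\phi_k|\le C\ell_{1/\rho}(\theta)/\rho$ at the frequency with polar coordinates $(\rho,\theta)$. Matching lower bounds are known for {\em averages} of $|\phi_k|^2$; see Brandolini and Travaglini (2022) and Beretti (2024). This suggests (\ref{V}), but a variance involves the {\em reciprocal} $|\phi_k|^{-2}$, and there are two obstacles. First, the reciprocal is not integrable near a real zero. Second, $\phi_k$ can be far below Podkorytov's bound on whole neighbourhoods of {\em resonant} frequencies, at which many extreme points of $K$ have nearly the same phase. We show that convexity limits the order of the zeros and makes resonant frequencies rare (Theorem \ref{key}). We are not aware of an earlier estimate of this kind, or of a minimax theory for general $K$.

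\bigskip

Section \ref{inv} gives an inversion formula and the analytic estimates. The minimax rate is established in Section \ref{est}, and the estimator that needs no tail condition is studied in Section \ref{ridge}. Section \ref{examples} works out the rate for various shapes. All proofs are collected in Section \ref{proofs}.

\section{Inversion formulas}\label{inv}

A translation and a change of scale bring any convex body into the following form.

\medskip
\noindent{\bf Condition $K$}

{\em The set $K\subset\R^2$ is compact and convex, contains the origin, and has area one and diameter at most $D$. The error density is $k=I_K$.}
\medskip

This condition is assumed throughout. Unless we say that $K$ is fixed, the positive constants $c,C$, and those implied by $\asymp$, depend on $K$ {\em only through $D$}. They may depend on the parameters $a,\beta,L,M,x$ and the kernel $w$ introduced below. Bandwidths satisfy $0<h\le1/(4D)$. We write $|\cdot|$ for Lebesgue measure and $\T$ for the circle of angles.

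Put $e_\theta=(\cos\theta,\sin\theta)$ and $e_\theta^\perp=e_{\theta+\pi/2}$, and let $y(\theta)$ maximize $e_\theta\cdot y$ over $K$. Call $\theta$ {\em regular} if $y(\theta)$ and $y(\theta+\pi)$ are both unique. Only countably many angles are not regular, and we ignore them in integrals.

Fix a regular $\theta$. Let $W\in[1/D,D]$ be the width of $K$ in this direction. For $0\le t\le W$ let $A(t)$ be the length of the chord $\{y\in K:e_\theta\cdot(y-y(\theta+\pi))=t\}$, so that $\ell_h(\theta)=A(h)+A(W-h)$. The function $A$ is concave and vanishes at $0$ and $W$. Hence $\nu=-A''$ is a nonnegative measure on $(0,W)$. Define the entire function
\begin{equation}\label{P}
P(\zeta)=-\zeta^2\int_0^We^{i\zeta t}A(t)dt=-\zeta^2e^{-i\zeta e_\theta\cdot y(\theta+\pi)}\phi_k(\zeta e_\theta),
\end{equation}
and, for $\xi=\rho e_\theta$ with $\rho>0$,
\begin{equation}\label{kappa}
\kappa(\xi)=\frac12\int\Big\{\Big(1-\frac tW\Big)|1-e^{i\rho t}|^2+\frac tW|1-e^{i\rho(W-t)}|^2\Big\}\nu(dt).
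\end{equation}
The resonant frequencies are those at which $\kappa$ is unusually small.

\begin{lem}\label{zeros}
For complex $\zeta$ and $\rho>0$ we have
\begin{align}
&|P''(\zeta)-iWP'(\zeta)|\le2e^{W|\im\zeta|},\label{ode}\\
&W^2|P(\rho)|+2W|P'(\rho)|+|P''(\rho)|\ge2,\label{double}\\
&\kappa(\rho e_\theta)\le C\big(|P(\rho)|+\min(|P'(\rho)|,|P'(\rho)|^2)\big).\label{kP}
\end{align}
\end{lem}

So along a ray the real zeros of $\phi_k$ are at most double, and a double zero requires $\kappa=0$. For symmetric bodies, qualitative statements of this type follow from P\'olya (1918).

Our first inversion formula steps around the zeros. It uses the averaging over complex circles known from the Malgrange--Ehrenpreis theorem; see H\"ormander (1983, Section 7.3). Fix $a>0$ and put
$$
\mu(\xi)=\max_{0\le r\le a/4}\ \min_{|\zeta|=r}|\phi_k((\rho+\zeta)e_\theta)|,\qquad \xi=\rho e_\theta .
$$
Let $r(\xi)$ be the smallest maximizing radius, which is lower semicontinuous and hence measurable. Write $\xi_u=(\rho+r(\xi)e^{iu})e_\theta$ for $0\le u\le2\pi$.

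\begin{lem}\label{inversion}
For regular $\theta$ we have $\mu(\xi)\ge c(1+\kappa(\xi))/(1+|\xi|)^2$. If $\int e^{a|y|}f(y)dy<\infty$, then
\begin{equation}\label{invformula}
e^{-i\xi\cdot x}\phi_f(\xi)=\frac1{2\pi}\int_0^{2\pi}e^{-i\xi_u\cdot x}\,\frac{\phi_g(\xi_u)}{\phi_k(\xi_u)}\,du .
\end{equation}
\end{lem}

The stability of this formula depends on the difference body $K-K$. Its boundary point with outer normal $e_\alpha$ is $z(\alpha)=y(\alpha)-y(\alpha+\pi)$. Let $S(I)$ be the length of the part of its boundary with outer normal angles in $I$. Then $S$ is a $\pi$-periodic measure and
\begin{equation}\label{dz}
dz(\alpha)=e_\alpha^\perp\,S(d\alpha).
\end{equation}
The total mass $S(\T)$ is twice the perimeter of $K$, so it lies between $4\sqrt\pi$ and $2\pi D$. Let $R$ be the density of the absolutely continuous part of $S$. For smooth $K$, $R(\theta)$ is the sum of the radii of curvature at $y(\theta)$ and $y(\theta+\pi)$. With $S_\theta(\gamma)=S([\theta-\gamma,\theta+\gamma])$, define
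\begin{equation}\label{delta}
\delta_h(\theta)=\min\{\gamma>0:\gamma S_\theta(\gamma)\ge h\},\qquad\Sigma(h)=\int_0^{2\pi}\delta_h(\theta)^2d\theta .
\end{equation}

\begin{lem}\label{geom}
The function $\delta_h$ is $1$-Lipschitz in $\theta$ and nondecreasing in $h$, and $ch\le\delta_h\le\pi/2$. For regular $\theta$,
\begin{equation}\label{podk}
\ell_h(\theta)\asymp\frac h{\delta_h(\theta)},\qquad|\phi_k(\rho e_\theta)|\le\frac{Ch^2}{\delta_h(\theta)}\quad\mbox{for }\rho\ge\frac1{2h}.
\end{equation}
The function $V$ is continuous and strictly decreasing, $V(h)\asymp h^{-6}\Sigma(h)$, and $ch\le\Sigma(h)\le C$.
\end{lem}

The second bound in (\ref{podk}) is Podkorytov's. The next theorem is the converse that we need. Let $\mathcal N_h(s)$ be the area of $\{\xi:|\xi|\le1/h,\ \kappa(\xi)\le s\}$.

\begin{thm}\label{key}
We have
\begin{align}
\mathcal N_h(s)&\le Ch^{-2}\int_0^{2\pi}\min(1,s\delta_h(\theta))^{5/2}d\theta,&&s\ge1,\label{large}\\
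\mathcal N_h(s)&\le Cs\,h^{-2}\,\Sigma(h)^{16/15},&&0<s\le1.\label{small}
\end{align}
Consequently
\begin{equation}\label{negmom}
\int_{|\xi|\le1/h}\frac{d\xi}{(1+\kappa(\xi))^2}\le Ch^{-2}\Sigma(h)\quad\mbox{and}\quad\int_{|\xi|\le1/h}\frac{d\xi}{\mu(\xi)^2}\le CV(h).
\end{equation}
\end{thm}

It is essential that the exponent in (\ref{large}) exceeds two. This is what keeps (\ref{negmom}) free of logarithms.

\section{Estimation of the density function}\label{est}

Let $\beta,L>0$ and let $b$ be the largest integer strictly below $\beta$. The class $\mathcal H=\mathcal H(\beta,L)$ consists of the probability densities on $\R^2$ whose partial derivatives of order at most $b$ are bounded by $L$, and whose derivatives of order $b$ are H\"older continuous with exponent $\beta-b$ and constant $L$. Let $\mathcal H_M$ be the subclass on which $\int e^{a|y|}f(y)dy\le M$. For a given point $x$ and a class $\mathcal F$ the minimax risk is
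$$
\mathcal R_n(\mathcal F)=\inf_{\hat f}\sup_{f\in\mathcal F}\ex(\hat f-f(x))^2,
$$
where the infimum runs over all estimators based on $X_1,\ldots,X_n$.

\medskip
\noindent{\bf Condition $W$}

{\em The Fourier transform $\phi_w$ of the kernel $w$ is real, even and infinitely differentiable. It equals one near the origin and vanishes outside the unit disc.}
\medskip

Inserting the empirical characteristic function in (\ref{invformula}) leads to the estimator
\begin{equation}\label{est1}
f_{nh}(x)=\frac1n\sum_{j=1}^n\re v_h(X_j-x),\qquad
v_h(y)=\frac1{(2\pi)^3}\int\phi_w(h\xi)\int_0^{2\pi}\frac{e^{i\xi_u\cdot y}}{\phi_k(\xi_u)}\,du\,d\xi .
\end{equation}
By Lemma \ref{geom}, for large $n$ there is a unique $h_n$ with
\begin{equation}\label{hn}
nh_n^{2\beta}=V(h_n),
\end{equation}
and $cn^{-1/(2\beta+5)}\le h_n\le Cn^{-1/(2\beta+6)}$.

\begin{thm}\label{main}
Assume Conditions $K$ and $W$, and let $M\ge M_0(a,\beta,L,D,x)$. There is an $n_0$, depending on $K$ only through $D$, such that for $n\ge n_0$
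$$
c\,h_n^{2\beta}\le\mathcal R_n(\mathcal H_M)\le\sup_{f\in\mathcal H_M}\ex(f_{nh_n}(x)-f(x))^2\le C\,h_n^{2\beta}.
$$
The lower bound already holds for densities supported in a fixed disc.
\end{thm}

\begin{rem}
Since the constants are uniform, $K$ may change with $n$. Since $V(h)\asymp h^{-6}\Sigma(h)$, the rate depends on $K$ only through $K-K$.
\end{rem}

\section{An estimator that needs no tail condition}\label{ridge}

The kernel in (\ref{est1}) may grow exponentially. To allow arbitrary tails we stay at real frequencies, and use a ridge in the manner of Hall and Meister (2007). With $\epsilon=1/n$ put
\begin{equation}\label{est2}
T(\xi)=\frac{|\xi|^4\,\overline{\phi_k(\xi)}}{|\xi|^4|\phi_k(\xi)|^2+\epsilon^2},\qquad
\tilde v_h(y)=\frac1{(2\pi)^2}\int e^{i\xi\cdot y}\phi_w(h\xi)T(\xi)d\xi,
\end{equation}
and let $\tilde f_{nh}(x)=n^{-1}\sum_{j=1}^n\tilde v_h(X_j-x)$.

The ridge is very small, and the usual variance bound in terms of $\int\tilde v_h^2$ diverges as $\epsilon\to0$ when real zeros are present. However, conditioning on $Y_1$ shows that only local integrals matter:
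\begin{equation}\label{local}
\ex\tilde v_h(X_1-x)^2\le\sup_y\int_{y+K}\tilde v_h(u)^2du .
\end{equation}
This inequality plays the part that the boundedness of the quadrant probabilities plays for the square.

\begin{thm}\label{notail}
Assume Conditions $K$ and $W$. For all $n\ge2$, all $f\in\mathcal H$, and uniformly in $x\in\R^2$,
\begin{equation}\label{mse}
\ex(\tilde f_{nh}(x)-f(x))^2\le C\Big\{h^{2\beta}+\frac{V(h)}n\big(1+\Sigma(h)^{1/15}\log^2n\big)\Big\}.
\end{equation}
Hence $ch_n^{2\beta}\le\mathcal R_n(\mathcal H)\le Ch_n^{2\beta}\log^2n$ for $n\ge n_0$.

Now let $K$ be fixed, and suppose that either
\begin{itemize}
\item[(i)] $R>0$ on a set of positive measure, or
\item[(ii)] $\Sigma(h)=O(|\log h|^{-30})$ as $h\to0$.
\end{itemize}
Then $\mathcal R_n(\mathcal H)\asymp h_n^{2\beta}$, and $\tilde f_{nh_n}(x)$ attains this rate.
\end{thm}

\begin{rem}
Condition (i) holds whenever the boundary contains a $C^2$ arc that is not a segment. Polygons satisfy neither condition. For the square, the estimators of Bene\v{s}ov\'a et al.\ (2011) have no logarithm in their variance. We do not know whether the logarithm in the bound for $\mathcal R_n(\mathcal H)$ can be removed for every $K$.
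\end{rem}

\begin{rem}
The proofs rest on the concavity of $A$, which is a planar phenomenon. We make no claim about convex bodies in higher dimensions.
\end{rem}

\section{Examples}\label{examples}

Write $\mathcal R_n=\mathcal R_n(\mathcal H_M)$. By Theorem \ref{main} its order always lies between $n^{-2\beta/(2\beta+5)}$ and $n^{-2\beta/(2\beta+6)}$. Both extremes have a geometric description.

\begin{thm}\label{extremes}
Let $K$ be fixed.
\begin{itemize}
\item[(a)] $\mathcal R_n\asymp n^{-2\beta/(2\beta+6)}$ if and only if $K-K$ has a corner.
\item[(b)] $\mathcal R_n\asymp n^{-2\beta/(2\beta+5)}$ if and only if $\int_0^{2\pi}d\theta/R(\theta)<\infty$.
\end{itemize}
\end{thm}

If the boundary of $K-K$ is smooth, the integral in (b) is its bending energy, that is, the integral of the squared curvature with respect to arc length.

\begin{exam}{\rm
All polygons fall under (a). In particular the mean squared error $n^{-2/5}$ that Bene\v{s}ov\'a et al.\ (2011) obtain for the square with $\beta=2$ is optimal, and no convex body has a slower rate. Corners of $K$ itself need not matter. The function $R$ is a positive constant for the disc, but also for the half disc and the Reuleaux triangle. All three fall under (b), and by Theorem \ref{notail} they need no tail condition.}
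\end{exam}

\begin{exam}{\rm
Let $K$ be a multiple of $\{|y_1|^p+|y_2|^p\le1\}$ with $1<p<\infty$. Then $S$ has density $R(\theta)\asymp|\theta|^m$ on $|\theta|\le\pi/4$, where $m=(2-p)/(p-1)$, and $R$ has period $\pi/2$. If $m<1$ then (b) applies. If $m\ge1$ then $S_\theta(\gamma)\asymp\gamma(|\theta|+\gamma)^m$, and therefore
$$\delta_h(\theta)^2\asymp\min(h^{2/(m+2)},h|\theta|^{-m}).$$
This gives $\Sigma(h)\asymp h\log(1/h)$ for $m=1$ and $\Sigma(h)\asymp h^{3-3/p}$ for $m>1$. Hence
$$
\mathcal R_n\asymp\begin{cases}
n^{-2\beta/(2\beta+3+3/p)},&1<p<3/2,\\
(n/\log n)^{-2\beta/(2\beta+5)},&p=3/2,\\
n^{-2\beta/(2\beta+5)},&3/2<p<\infty.
\end{cases}
$$
So every intermediate exponent occurs. The same rates hold over $\mathcal H$.}
\end{exam}

\begin{exam}{\rm
For the regular $N$-gon, $S$ consists of equally spaced atoms, with masses and spacings of order $1/N$. Thus $\delta_h\le C(\sqrt h+1/N)$, while $\delta_h(\theta)$ is at least the distance from $\theta$ to the nearest atom. Together with $\Sigma(h)\ge ch$ this gives $\Sigma(h)\asymp h+N^{-2}$. Uniformly in $N\ge3$ we get
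$$
\mathcal R_n\asymp n^{-2\beta/(2\beta+5)}+(nN^2)^{-2\beta/(2\beta+6)}.
$$
The polygon is as good as the disc precisely when $N$ is at least of order $n^{1/(4\beta+10)}$.}
\end{exam}

\section{Proofs}\label{proofs}

\subsection{Proof of Lemma \ref{zeros}}

Since $A$ is concave and vanishes at both ends,
\begin{equation}\label{green}
A(s)=\int G(s,t)\nu(dt),\qquad G(s,t)=\frac{\min(s,t)(W-\max(s,t))}W .
\end{equation}
Integration over $s$, with weights $1$ and $e^{i\zeta s}$, gives
\begin{equation}\label{mass}
\int t(W-t)\nu(dt)=2,\qquad P(\zeta)=\int\Big(1-\frac tW+\frac tWe^{i\zeta W}-e^{i\zeta t}\Big)\nu(dt).
\end{equation}
The last integrand and its $\zeta$-derivatives are $O(t(W-t))$, locally uniformly in $\zeta$. We may therefore differentiate under the integral, and we find
\begin{equation}\label{odeexact}
P''(\zeta)-iWP'(\zeta)=-\int t(W-t)e^{i\zeta t}\nu(dt).
\end{equation}
This proves (\ref{ode}). For real $\rho$ put
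$$
\psi_0=\int\Big(1-\frac tW\Big)(1-e^{i\rho t})\nu(dt),\qquad\psi_1=\int\frac tW(1-e^{-i\rho(W-t)})\nu(dt).
$$
Then, at the point $\rho$,
\begin{equation}\label{psi}
P=\psi_0+e^{i\rho W}\psi_1,\qquad P'=iWe^{i\rho W}\psi_1,\qquad\kappa=\re(\psi_0+\psi_1).
\end{equation}
In particular $|\psi_1|=|P'|/W$ and $|\psi_0|\le|P|+|P'|/W$. By (\ref{mass}) and (\ref{odeexact}),
$$
2\le|P''-iWP'|+\int t(W-t)(1-\cos\rho t)\nu(dt)\le|P''|+W|P'|+W^2|\psi_0|,
$$
which gives (\ref{double}).

The Cauchy--Schwarz inequality shows that
$$|1-e^{i\rho W}|^2\le\frac Wt|1-e^{i\rho t}|^2+\frac W{W-t}|1-e^{i\rho(W-t)}|^2.$$
Multiply by $t(W-t)/2$ and integrate with respect to $\nu$ to get
\begin{equation}\label{ends}
|1-e^{i\rho W}|^2\le W^2\kappa .
\end{equation}
Since $\psi_0+\psi_1=P+(1-e^{i\rho W})\psi_1$, we have $\kappa\le|P|+\sqrt\kappa\,|P'|$, and so $\kappa\le2|P|+|P'|^2$. Also $\kappa\le|\psi_0|+|\psi_1|\le|P|+2|P'|/W$. These two bounds give (\ref{kP}).\hfill$\Box$

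\subsection{Proof of Lemma \ref{inversion}}

Consider the entire functions $Q(\zeta)=P(\rho+\zeta)/(1+|P(\rho)|+|P'(\rho)|)$, for all admissible $K$, $\theta$ and $\rho$. They satisfy $|Q(0)|,|Q'(0)|\le1$, so by (\ref{ode}) they are uniformly bounded on compact sets. By (\ref{double}), $|Q(0)|+|Q'(0)|+|Q''(0)|\ge c$.

Suppose that $\max_{r\le a/4}\min_{|\zeta|=r}|Q(\zeta)|$ tends to zero along a sequence of such functions. By Montel's theorem a subsequence converges locally uniformly. The limit is not identically zero, but it has a zero on every circle $|\zeta|=r\le a/4$. This is impossible. So the maximum is at least $c$, and the bound for $\mu$ follows from (\ref{P}) and (\ref{kP}).

Under the moment condition, $\phi_g=\phi_k\phi_f$ holds at complex frequencies whose imaginary part has length less than $a$, and $\phi_f$ is analytic there. Formula (\ref{invformula}) is then the mean value property.\hfill$\Box$

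\subsection{Proof of Lemma \ref{geom}}

The monotonicity in $h$ is clear, and the Lipschitz property follows from $S_{\theta'}(\gamma+|\theta-\theta'|)\ge S_\theta(\gamma)$. The bounds on $\delta_h$ follow from those on $S(\T)$. The average of $S_\theta(\gamma)$ over $\theta$ is at most $2D\gamma$. By Markov's inequality $\delta_h\ge c\sqrt h$ on half of the circle, so $ch\le\Sigma(h)\le C$.

Fix a regular $\theta$ and put $t(\alpha)=e_\theta\cdot(y(\alpha)-y(\theta+\pi))$. The function $A$ is the difference of the upper and the lower boundary function of $K$ over $[0,W]$, and the supporting line at $y(\alpha)$ has slope $-\cot(\alpha-\theta)$. Therefore, for $F\ge0$ with $F(0)=F(W)=0$,
\begin{equation}\label{gauss}
\int F(t)\nu(dt)=\int_0^{2\pi}\frac{F(t(\alpha))}{\sin^2(\alpha-\theta)}\,d\alpha .
\end{equation}
By (\ref{green}), for $h\le W/2$,
\begin{equation}\label{ell}
\ell_h(\theta)=\int\min(t,W-t,h)\nu(dt).
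\end{equation}
So $\ell_h$ is nondecreasing in $h$ and $\ell_h/h$ is nonincreasing. This shows that $V$ is continuous and strictly decreasing.

For $|\alpha-\theta|\le\pi/2$ define
$$
p(\alpha)=(W-t(\alpha))+t(\alpha+\pi)=e_\theta\cdot(z(\theta)-z(\alpha)).
$$
By (\ref{dz}), $p(\alpha)$ is the integral of $|\sin(\alpha'-\theta)|S(d\alpha')$ between $\theta$ and $\alpha$. With $\gamma_0=1/(16D^2)$ it follows that
\begin{equation}\label{half}
t(\alpha)\ge W/2\ge t(\alpha+\pi)\qquad\mbox{for }|\alpha-\theta|\le\gamma_0 .
\end{equation}

Write $\delta=\delta_h(\theta)$. Apply (\ref{gauss}) to (\ref{ell}) and pair $\alpha$ with $\alpha+\pi$. For $\gamma<\delta$, Fubini's theorem on the range $|\alpha-\theta|\le\gamma$ gives
$$
\ell_h(\theta)\le\int_{|\alpha-\theta|\le\pi/2}\frac{\min(p(\alpha),2h)}{\sin^2(\alpha-\theta)}d\alpha\le S_\theta(\gamma)+4h\cot\gamma\le\frac{5h}\gamma .
$$
Hence $\ell_h\le5h/\delta$.

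For the converse, suppose first that $2\delta\le\gamma_0$. Let $S'\le S$ be a measure on $[\theta-\delta,\theta+\delta]$ of mass exactly $h/\delta$, and form $p'$ from $S'$ as $p$ is formed from $S$. Then $p'\le\min(p,h)$. By (\ref{half}), and since $S$ has no atom at $\theta$,
$$
\ell_h(\theta)\ge\int_{|\alpha-\theta|\le2\delta}\frac{p'(\alpha)}{(\alpha-\theta)^2}d\alpha
=\int|\sin(\alpha'-\theta)|\Big(\frac1{|\alpha'-\theta|}-\frac1{2\delta}\Big)S'(d\alpha')\ge\frac h{3\delta}.
$$
If $2\delta>\gamma_0$, use $\min(t,W-t,h)\ge ht(W-t)/W^2$ to get $\ell_h\ge2h/W^2\ge ch/\delta$. This proves $\ell_h\asymp h/\delta_h$, and with it $V\asymp h^{-6}\Sigma$.

Finally let $\rho\ge1/(2h)$, so that $\rho\ge2/W$. The integrands of $\psi_0$ and $\psi_1$ are bounded by $2\rho\min(t,W-t,1/\rho)$. By (\ref{P}), (\ref{psi}) and (\ref{ell}),
$$|\phi_k(\rho e_\theta)|\le4\ell_{1/\rho}(\theta)/\rho\le8h\ell_{2h}(\theta)\le16h\ell_h(\theta),$$
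which completes the proof of (\ref{podk}).\hfill$\Box$

\subsection{Proof of Theorem \ref{key}}

We first express resonance in terms of the phases $\xi\cdot z(\alpha)$. For an arc $I\subset\T$ put
$$
d_I(\xi)^2=\frac1{|I|^2}\int_I\int_I|e^{i\xi\cdot z(\alpha)}-e^{i\xi\cdot z(\alpha')}|^2d\alpha\,d\alpha',\qquad
d(\xi)^2=\int_\T|1-e^{i\xi\cdot z(\alpha)}|^2d\alpha .
$$
Since $d_I^2$ is twice a variance,
\begin{equation}\label{variance}
d_I(\xi)^2\le\frac2{|I|}\int_I|e^{i\xi\cdot z(\alpha)}-\lambda|^2d\alpha\qquad\mbox{for every complex }\lambda.
\end{equation}

Let $\xi=\rho e_\theta$ with $\theta\in I$ regular and $|I|\le\gamma_0$. Rewrite (\ref{kappa}) by means of (\ref{gauss}). Keep only the angles in $I+\pi$ in the first term, and those in $I$ in the second. By (\ref{half}),
$$
\kappa(\xi)\ge\frac1{4|I|^2}\int_I\big(|1-e^{i\rho t(\alpha+\pi)}|^2+|1-e^{i\rho(W-t(\alpha))}|^2\big)d\alpha\ge\frac1{8|I|^2}\int_I|1-e^{i\rho p(\alpha)}|^2d\alpha .
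$$
With $\lambda=e^{i\xi\cdot z(\theta)}$ in (\ref{variance}) this gives
\begin{equation}\label{dI}
d_I(\xi)^2\le16|I|\kappa(\xi).
\end{equation}

For every $t$, one of the two weights in (\ref{kappa}) is at least $1/2$. Together with (\ref{ends}) and (\ref{gauss}) this shows that $\int_\T|1-e^{i\rho t(\alpha)}|^2d\alpha\le C\kappa(\xi)$. Since $\xi\cdot z(\alpha)=\rho t(\alpha)-\rho t(\alpha+\pi)$, we get
\begin{equation}\label{dk}
d(\xi)^2\le C\kappa(\xi).
\end{equation}
The function $d$ is even and subadditive. Moreover $d(\xi)\asymp|\xi|$ for $|\xi|\le1/D$, because $|z|\le D$ and $e_\theta\cdot z(\alpha)=W-p(\alpha)\ge W/2$ for $|\alpha-\theta|\le\gamma_0$. So two points of $\{\kappa\le s\}$ within distance $1/D$ of each other are within distance $C\sqrt s$. It follows that
\begin{equation}\label{disc}
|\{\xi:|\xi-\omega|\le2,\ \kappa(\xi)\le s\}|\le Cs\qquad\mbox{for all }\omega\in\R^2,\ s>0 .
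\end{equation}

The main step is the next lemma. Its passage to a dual set is borrowed from Littlewood--Offord theory; see Hal\'asz (1977) and Nguyen and Vu (2011). The cubic gain in Step 3 is the classical one for convex polygons; see Andrews (1963) and R\'enyi and Sulanke (1963). Write $\Omega_I=\{\rho e_\theta:0<\rho\le1/h,\ \theta\in I\}$.

\begin{lem}\label{count}
Let $|I|\le1$ and $N>0$. If $\delta_h\le|I|/N$ on at least half of $I$, then
$$
|\{\xi\in\Omega_I:d_I(\xi)^2\le N^{-1/5}\}|\le Ch^{-2}|I|N^{-3}.
$$
\end{lem}

\noindent{\bf Proof}

Denote the set by $\Xi$, and put
$$\tau=|I|/N,\qquad\eta=N^{-1/10},\qquad m=\lfloor(N/144)^{1/30}\rfloor,\qquad q=m^3/(128\pi).$$
Since $|\Omega_I|=|I|/(2h^2)$, we may assume that $N$ is so large that $q\ge1$. We may also assume that $|\Xi|>0$. For $v\in\R^2$ define
$$
\|v\|^2=\frac1{|\Xi|}\int_\Xi|1-e^{i\xi\cdot v}|^2d\xi .
$$
Then $\|\cdot\|$ is even and subadditive. If $\|v\|\le1$, then $\re\int_\Xi e^{i\xi\cdot v}d\xi\ge|\Xi|/2$. By Plancherel's theorem, $|\{v:\|v\|\le1\}|\le16\pi^2/|\Xi|$. It therefore suffices to prove that
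\begin{equation}\label{goal}
|\{v:\|v\|\le1\}|\ge cN^3h^2/|I| .
\end{equation}

\medskip
{\em Step 1: points with aligned phases.}
The average of $\|z(\alpha)-z(\alpha')\|^2$ over $I\times I$ is at most $\eta^2$. Hence, for some $\alpha'$, we have $\|z(\alpha)-z(\alpha')\|\le2\eta$ on at least three quarters of $I$. The regular angles with this property and with $\delta_h(\alpha)\le\tau$ form a set of measure at least $N\tau/4$. A maximal $3\tau$-separated subset of it has at least $N/24\ge6m^{30}$ elements. Take $6m^{30}$ of them, $\alpha_1<\alpha_2<\cdots$, and put $z_j=z(\alpha_j)$. Then
\begin{equation}\label{points}
\|z_j-z_{j'}\|\le4\eta,\qquad S([\alpha_j-\tau,\alpha_j+\tau])\ge h/\tau .
\end{equation}
A {\em block} $\mathcal A$ is a string of at least six consecutive $z_j$. Let $B(\mathcal A)$ be the convex hull of $\mathcal A-\mathcal A$, and let $\Delta(\mathcal A)$ be the maximum of $|\det(u,v)|$ over $u,v\in\mathcal A-\mathcal A$.

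\medskip
{\em Step 2: every block is wide enough.}
Let
$$U_0=\{y:|y\cdot e_\theta|\le h/2\mbox{ for all }\theta\in I\}.$$
On this set $\|y\|\le1/2$. It contains a rectangle with sides $h/2$ and $h/(2|I|)$, so $|U_0|\ge h^2/(4|I|)$. We claim that $U_0\subset B(\mathcal A)$ for every block.

Label six consecutive points of the block $z_1,\ldots,z_6$, and put $u=z_3-z_1$ and $v=z_6-z_4$. By (\ref{dz}), $u=|u|e_{\theta'}^\perp$ and $v=|v|e_{\theta''}^\perp$ for some $\theta'\in[\alpha_1,\alpha_3]$ and $\theta''\in[\alpha_4,\alpha_6]$. By (\ref{points}) and $|I|\le1$, both lengths are at least $h/(2\tau)$. Also $\sin(\theta''-\theta')\ge2\tau$. Therefore
$$|u\cdot e_{\theta''}|\ge h,\qquad|v\cdot e_{\theta'}|\ge h,\qquad u\cdot e_{\theta'}=v\cdot e_{\theta''}=0 .$$
So every point of $U_0$ has the form $su+tv$ with $|s|,|t|\le1/2$. This proves the claim, and also that $\Delta(\mathcal A)>0$.

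From now on let $u,v$ be a pair that attains $\Delta(\mathcal A)$, and put $\Pi(\mathcal A)=\{su+tv:|s|,|t|\le1\}$. Cramer's rule gives $B(\mathcal A)\subset\Pi(\mathcal A)$. Since $B(\mathcal A)$ contains $\pm u$ and $\pm v$, we have $|B(\mathcal A)|\ge2\Delta(\mathcal A)$.

\medskip
{\em Step 3: nested blocks.}
If a block $\mathcal A$ is cut into $m$ blocks, then one of these, $\mathcal A'$, satisfies $\Delta(\mathcal A')\le\Delta(\mathcal A)/q$. To see this, map $u,v$ linearly to the coordinate vectors. Then $\Delta(\mathcal A)=1$, and $\mathcal A$ lies in a unit square. The polygonal path through $\mathcal A$ is a convex arc, so its length is at most $4$. The directions of its nonzero edges turn monotonically through an angle less than $\pi$. Hence one of the $m$ subpaths has both length at most $8/m$ and turning angle at most $2\pi/m$. Any two differences of its points have determinant at most $(8/m)^2\,2\pi/m=1/q$ in absolute value.

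Repeating this thirty times gives blocks $\mathcal A_0\subset\cdots\subset\mathcal A_{30}$, where $\mathcal A_j$ has $6m^j$ points. In the obvious notation they satisfy $\Delta_{j+1}\ge q\Delta_j$.

\medskip
{\em Step 4: disjoint translates.}
Starting from $U_0$, we construct sets $U_j$, $j\le30$, such that
\begin{equation}\label{induction}
U_j\subset(j+1)B_j,\qquad\|y\|\le\tfrac12+8jq\eta\ \mbox{ on }U_j,\qquad|U_{j}|\ge cq^j|U_0| .
\end{equation}
The symmetric convex set $C_j=B_{j+1}\cap q\Pi_j$ has area at least $2q\Delta_j$. If $B_{j+1}\subset q\Pi_j$, this follows from Step 3. Otherwise $C_j$ contains a point $y=su_j+tv_j$ with $\max(|s|,|t|)=q$, say $|s|=q$. It then contains the parallelogram with vertices $\pm y,\pm v_j$, whose area is $2q\Delta_j$.

Let $\Lambda_j$ be the lattice generated by $(2j+3)u_j$ and $(2j+3)v_j$. We use Blichfeldt's averaging argument. Some translate of $\frac12C_j$ contains at least $|C_j|/(4\det\Lambda_j)\ge q/(2(2j+3)^2)$ points of $\Lambda_j$. Subtracting one of these from all of them shows that $C_j$ contains at least as many. Now put
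$$U_{j+1}=U_j+(\Lambda_j\cap C_j).$$
This is a disjoint union of translates of $U_j$, because $U_j\subset(j+1)\Pi_j$. It lies in $(j+2)B_{j+1}$. Each point of $\Lambda_j\cap C_j$ is an integer combination of $u_j$ and $v_j$ with coefficients at most $q$ in absolute value, so by (\ref{points}) it satisfies $\|\cdot\|\le8q\eta$. This proves (\ref{induction}) for $j+1$.

Finally, $240q\eta\le\frac{240}{128\pi}144^{-1/10}<\frac12$ and $q^{30}\ge cN^3$. So $\|y\|\le1$ on $U_{30}$, and (\ref{goal}) follows.\hfill$\Box$

\bigskip

We now prove (\ref{large}). Fix $s\ge1$. For an arc with $|I|\le\gamma_0/s$ put
$$N_I=(16s|I|)^{-5},\qquad\tau_I=|I|/N_I .$$
Then $s\tau_I\le1$ and $N_I^{-3}=(16s\tau_I)^{5/2}$. Call $I$ {\em fine} if $\delta_h\le\tau_I$ on at least half of $I$. For a fine arc, (\ref{dI}) and Lemma \ref{count} give
\begin{equation}\label{fine}
|\Omega_I\cap\{\kappa\le s\}|\le Ch^{-2}|I|(s\tau_I)^{5/2}.
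\end{equation}
Divide $\T$ into arcs with lengths between $\gamma_0/(2s)$ and $\gamma_0/s$, and bisect fine arcs until none is left. The process stops because $\delta_h\ge ch$.

Every arc $I$ of the final partition satisfies (\ref{fine}) with a larger constant. For an initial arc this is trivial, since $s\tau_I\asymp1$. For any other arc it follows from (\ref{fine}) for its parent. As $I$ is not fine, $\min(1,s\delta_h)\ge s\tau_I$ on at least half of $I$. Summing over the partition gives (\ref{large}).

The first bound in (\ref{negmom}) follows from
$$
\int_{|\xi|\le1/h}\frac{d\xi}{(1+\kappa)^2}\le\int_1^\infty\frac{2\,\mathcal N_h(s)}{s^3}ds
\qquad\mbox{and}\qquad
\int_0^\infty\frac{\min(1,s\delta)^{5/2}}{s^3}ds=\frac52\,\delta^2 .
$$
The second then follows from Lemmas \ref{inversion} and \ref{geom}.

It remains to prove (\ref{small}). Write $\Sigma=\Sigma(h)$, $N=\Sigma^{-1/2}/4$ and $r=\Sigma^{1/20}/4$, and cut $\T$ into seven equal arcs. By Chebyshev's inequality each of them satisfies the hypothesis of Lemma \ref{count}. By (\ref{variance}) with $\lambda=1$, $d\le2r$ implies $d_I^2\le16r^2\le N^{-1/5}$. Hence
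\begin{equation}\label{dsmall}
|\{\xi:|\xi|\le1/h,\ d(\xi)\le2r\}|\le Ch^{-2}\Sigma^{3/2}.
\end{equation}

Let $c_1$ be a small constant and suppose first that $s\le c_1r^2$. By (\ref{dk}), $d\le r$ on $\{\kappa\le s\}$. Choose a maximal $c_1r$-separated subset of $\{|\xi|\le1/h,\ \kappa\le s\}$. The open discs of radius $c_1r/2$ about its points are disjoint and lie in $\{d\le2r\}$. Each has at least a quarter of its area in $\{|\xi|\le1/h\}$. By (\ref{dsmall}) there are at most $Ch^{-2}\Sigma^{3/2}/r^2$ of them. Applying (\ref{disc}) at each centre gives $\mathcal N_h(s)\le Csh^{-2}\Sigma^{7/5}$, which suffices because $\Sigma\le C$.

Now suppose that $c_1r^2<s\le1$. The Lipschitz property gives $\max_\theta\delta_h(\theta)^3\le C\Sigma$. So, by (\ref{large}),
$$
\mathcal N_h(s)\le\mathcal N_h(1)\le Ch^{-2}\Sigma^{7/6}\le Csh^{-2}\Sigma^{7/6-1/10}=Csh^{-2}\Sigma^{16/15}.
$$
This completes the proof of the theorem.\hfill$\Box$

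\subsection{Proof of Theorem \ref{main}}

A translation changes the exponential moment by a factor of at most $e^{a|x|}$, so we may take $x=0$.

\medskip
{\em Upper bound.} By (\ref{invformula}) and Fubini's theorem, $\ex f_{nh}(0)=\int w(y)f(-hy)dy$. The kernel $w$ is a Schwartz function with integral one, and all its moments of positive order vanish. By Taylor's formula the bias is at most $Ch^\beta$.

We bound the variance by duality. Let $\psi$ be bounded with compact support. Since $\phi_\psi$ is entire and $|\xi_u-\xi|\le a/4$, the sub-mean value inequality in $\mathbb C^2$ gives
$$
\sup_u|\phi_\psi(\xi_u)|^2\le C\int_{\zeta\in\mathbb C^2,\,|\zeta|\le a/2}|\phi_\psi(\xi+\zeta)|^2d\zeta .
$$
By Plancherel's theorem, the integral of the right side over $\xi\in\R^2$ is at most $C\int|\psi(y)|^2e^{a|y|}dy$. The Cauchy--Schwarz inequality and (\ref{negmom}) now give
$$
\Big|\int v_h\psi\Big|^2\le C\Big(\int_{|\xi|\le1/h}\frac{\sup_u|\phi_\psi(\xi_u)|}{\mu(\xi)}d\xi\Big)^2\le CV(h)\int|\psi(y)|^2e^{a|y|}dy .
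$$
Hence $\int|v_h(y)|^2e^{-a|y|}dy\le CV(h)$. By Markov's inequality,
$$g(y)=\Pr(Y_1\in y-K)\le Me^{aD}e^{-a|y|}.$$
So the variance is at most $CV(h)/n$, and (\ref{hn}) yields the upper bound.

\medskip
{\em Lower bound.} Let $h=h_n$ and $\Sigma=\Sigma(h)$. We use a perturbation whose spectrum is concentrated in the directions where $\phi_k$ is small. Put
$$
q(\rho e_\theta)=\frac{2h^2\delta_h(\theta)^2}{3\Sigma}\,I_{[1/h,2/h]}(\rho),\qquad u_0(y)=\int e^{-i\xi\cdot y}q(\xi)d\xi .
$$
Since $q$ is an even probability density, $u_0$ is real and $u_0(0)=1$. Its derivatives of order $j$ are bounded by $(2/h)^j$.

Fix a smooth $\chi\ge0$, supported in the unit disc, with $\chi(0)=1$. Put $u=\chi\cdot(u_0-\lambda)$, where $\lambda=\int\chi u_0/\int\chi$. Then $\int u=0$, and $|\lambda|\le Ch^3$ because $\phi_\chi$ decreases rapidly. The H\"older norm of $h^\beta u$ is at most $C$.

For $\xi=\rho e_\theta$ in the support of $q$ and almost every $\omega$ we have
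\begin{equation}\label{temperate}
|\phi_k(\xi+\omega)|\le C(1+|\omega|)^2h^2/\delta_h(\theta).
\end{equation}
If $|\omega|>1/(2h)$, this follows from $|\phi_k|\le1$. Otherwise $|\xi+\omega|\ge1/(2h)$, and the direction $\theta'$ of $\xi+\omega$ satisfies $|\theta'-\theta|\le Ch|\omega|$. Lemma \ref{geom} then gives $\delta_h(\theta)\le C(1+|\omega|)\delta_h(\theta')$, and (\ref{temperate}) follows from (\ref{podk}).

Since $\phi_{\chi u_0}=\phi_\chi*q$, the bound (\ref{temperate}) and Young's inequality give
$$
\int(k*u)^2\le C\int\Big(\frac{h^2q(\xi)}{\delta_h(\theta)}\Big)^2d\xi+C\lambda^2\le\frac{Ch^6}\Sigma\le\frac C{V(h)} .
$$

By dilating a bump function, choose a compactly supported $f_0\in\mathcal H(\beta,L/2)$ with $f_0\ge c$ on $\{|y|\le1+2D\}$. For a small constant $c_1$, the function $f_1=f_0+c_1h^\beta u$ belongs to $\mathcal H$. Both densities are supported in a fixed disc, so they belong to $\mathcal H_M$ for $M\ge M_0$. On the support of $k*u$ we have $k*f_0\ge c$. Therefore
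$$
\int\frac{(k*f_1-k*f_0)^2}{k*f_0}\le\frac{Ch^{2\beta}}{V(h)}=\frac Cn .
$$
The $\chi^2$ divergence between the two laws of the sample is thus at most $e^C-1$, while $f_1(0)-f_0(0)\ge c_1h^\beta/2$ for $n\ge n_0$. Le Cam's two point bound (Tsybakov 2009, Theorem 2.2) gives $\mathcal R_n(\mathcal H_M)\ge ch^{2\beta}$.\hfill$\Box$

\subsection{Proof of Theorem \ref{notail}}

By (\ref{P}), on the ray $\xi=\rho e_\theta$,
\begin{equation}\label{TP}
T=-\rho^2e^{-i\rho e_\theta\cdot y(\theta+\pi)}\frac{\bar P}{|P|^2+\epsilon^2},\qquad1-T\phi_k=\frac{\epsilon^2}{|P|^2+\epsilon^2}.
\end{equation}
Lemma \ref{osc} below bounds integrals of both quotients by integrals of $1/(\epsilon+\kappa)$. We will also use that $|\phi_k(\xi)|\ge1/2$ for $|\xi|\le1/(2D)$, and that
\begin{equation}\label{dyadic}
\frac1{\epsilon+\kappa}\le\frac2{1+\kappa}+\sum_s\frac2sI_{\{\kappa\le s\}} .
\end{equation}
Here the sum runs over the $O(\log n)$ values $s=2^{-j}$, $0\le j\le\log_2n$.

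\medskip
{\em Bias.} We have
$$\ex\tilde f_{nh}(x)=\frac1{(2\pi)^2}\int e^{-i\xi\cdot x}\phi_w(h\xi)T(\xi)\phi_k(\xi)\phi_f(\xi)d\xi.$$
Since $|\phi_f|\le1$, the bias is at most
$$
Ch^\beta+C\int_{|\xi|\le1/h}\frac{\epsilon^2}{|P|^2+\epsilon^2}d\xi .
$$
The disc $|\xi|\le1/(2D)$, on which $|P|\ge|\xi|^2/2$, contributes at most $C\epsilon$. On the remaining part of each ray, apply Lemma \ref{osc} to intervals of length at most one. By (\ref{disc}) and (\ref{dyadic}) the contribution is at most
$$
C\epsilon\int_{|\xi|\le2/h}\frac{d\xi}{\epsilon+\kappa}\le\frac{C\log n}{nh^2}.
$$
The square of this bound is at most $CV(h)/n$.

\medskip
{\em Variance.} We bound the right side of (\ref{local}). With a smooth cutoff, split the integral in (\ref{est2}) into a part over $|\xi|\le1/(2D)$ and a part over $|\xi|\ge1/(4D)$. The first part is bounded by $C$. The second has the form
$$v(y)=\frac1{(2\pi)^2}\int e^{i\xi\cdot y}m(\xi)T(\xi)d\xi,$$
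where $|m|+|\nabla m|\le C$ and $m$ vanishes unless $1/(4D)\le|\xi|\le1/h$.

Let $\chi$ be a smooth probability density supported in the disc of radius $1/(2D)$, so that $|\phi_\chi|\ge1/2$ on $K$. Apply Plancherel's theorem to $u\mapsto\phi_\chi(u)v(y+u)$. This gives
$$
\int_{y+K}|v|^2\le C\int|\Gamma(\omega)|^2d\omega,\qquad\Gamma(\omega)=\int\chi(\omega-\xi)e^{i\xi\cdot y}m(\xi)T(\xi)d\xi ,
$$
and $\Gamma$ vanishes for $|\omega|>1+1/h$.

Write $\Gamma(\omega)$ in polar coordinates. By (\ref{TP}), the radial integral is of the type in Lemma \ref{osc}, with amplitude $\rho^3\chi(\omega-\rho e_\theta)m(\rho e_\theta)$. This amplitude and its derivative are bounded by $C(1+|\omega|)^3$. It is supported in the interval
$$J=\{\rho\ge1/(4D):|\rho e_\theta-\omega|\le1\},$$
and $\rho\asymp1+|\omega|$ on $J+[-r_0,r_0]$. Returning to Cartesian coordinates, we obtain, uniformly in $y$,
$$
|\Gamma(\omega)|\le Ch^{-2}H(\omega),\qquad H(\omega)=\int_{|\xi-\omega|\le2,\ |\xi|\le2/h}\frac{d\xi}{\epsilon+\kappa(\xi)} .
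$$

According to (\ref{dyadic}) we have $H\le H_*+\sum_sH_s$. We apply Theorem \ref{key} at bandwidth $h/2$, and note that $\Sigma(h/2)\le\Sigma(h)$. Young's inequality and (\ref{negmom}) give $\int H_*^2\le Ch^{-2}\Sigma(h)$. By (\ref{disc}), $H_s\le C$. Hence, by (\ref{small}),
\begin{equation}\label{Hs}
\int H_s^2\le C\int H_s\le\frac Cs\,\mathcal N_{h/2}(s)\le Ch^{-2}\Sigma(h)^{16/15}.
\end{equation}
The triangle inequality in $L_2$ now shows that the right side of (\ref{local}) is at most
$$Ch^{-6}\Sigma(h)\big(1+\Sigma(h)^{1/15}\log^2n\big).$$
This proves (\ref{mse}). Take $h=h_n$ and recall that $|\log h_n|\asymp\log n$. Together with the lower bound of Theorem \ref{main}, this gives the general bounds for $\mathcal R_n(\mathcal H)$ and the claim under (ii).

\medskip
{\em Condition (i).} Here $K$ is fixed. We first show that $\liminf_{|\xi|\to\infty}d(\xi)>0$. Otherwise there are $\xi_j$ with $|\xi_j|\to\infty$, $\xi_j/|\xi_j|\to e_\theta$ and $d(\xi_j)\to0$. For every real $u$,
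$$
\int_\T\big|1-e^{i\xi_j\cdot(z(\alpha+u/|\xi_j|)-z(\alpha))}\big|^2d\alpha\le4d(\xi_j)^2\to0 .
$$
By (\ref{dz}), $z'(\alpha)=R(\alpha)e_\alpha^\perp$ almost everywhere. Fatou's lemma shows that $uR(\alpha)\sin(\theta-\alpha)$ is a multiple of $2\pi$ for almost every $\alpha$. Taking $u=1$ and $u=\sqrt2$ gives $R=0$ almost everywhere, which contradicts (i).

By (\ref{dk}), the set $\{\kappa\le s_0\}$ is therefore bounded for some $s_0>0$. For $s\le s_0$, (\ref{disc}) then improves (\ref{Hs}) to $\int H_s^2\le C$. The number of terms with $s>s_0$ is bounded. So the variance is at most $C(V(h)+h^{-4}\log^2n)/n$. Since $V(h)\ge ch^{-5}$, this is at most $CV(h_n)/n$ at $h=h_n$.\hfill$\Box$

\subsection{Proof of Theorem \ref{extremes}}

By Theorem \ref{main} and Lemma \ref{geom}, $\mathcal R_n\asymp h_n^{2\beta}$ and $nh_n^{2\beta+6}\asymp\Sigma(h_n)$. So the rate in (a) is equivalent to $\Sigma(h_n)\asymp1$, and the rate in (b) to $\Sigma(h_n)=O(h_n)$.

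As $h\downarrow0$, $\delta_h(\theta)$ decreases to the distance from $\theta$ to the support of $S$. Hence $\Sigma(h)$ has a positive limit exactly when $S$ vanishes on an open arc, that is, when $K-K$ has a corner. This proves (a).

For almost every $\theta$ we have $S_\theta(\gamma)/(2\gamma)\to R(\theta)$ as $\gamma\to0$. Since $h\le\delta_hS_\theta(\delta_h)$, it follows that $\liminf_{h\to0}\delta_h(\theta)^2/h\ge1/(2R(\theta))$. By Fatou's lemma, $\Sigma(h_n)=O(h_n)$ implies $\int1/R<\infty$.

Conversely, take $\gamma=\delta_h(\theta)/2$, so that $S_\theta(\gamma)<h/\gamma$. The Cauchy--Schwarz inequality gives
$$
\delta_h(\theta)^2\le\frac{2h}{\delta_h(\theta)}\int_{|\alpha-\theta|\le\delta_h(\theta)/2}\frac{d\alpha}{R(\alpha)} .
$$
On the range of integration, the Lipschitz property gives $|\alpha-\theta|\le\delta_h(\alpha)\le\frac32\delta_h(\theta)$. Integrating over $\theta$ and changing the order of integration, we obtain $\Sigma(h)\le6h\int1/R$.\hfill$\Box$

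\subsection{An inequality}

The following bound for oscillatory integrals was used in the proof of Theorem \ref{notail}.

\begin{lem}\label{osc}
There is a constant $0<r_0\le1/(8D)$ with the following property. Let $\theta$ be regular, $0<\epsilon\le1$ and $t\in\R$. Let $J\subset[1/(4D),\infty)$ be a bounded interval, and let $\psi$ be a $C^1$ function supported in $J$, with $|\psi|,|\psi'|\le1$. Then
$$
\Big|\int\psi(\rho)e^{it\rho}\frac{\overline{P(\rho)}}{|P(\rho)|^2+\epsilon^2}d\rho\Big|+\int_J\frac{\epsilon\,d\rho}{|P(\rho)|^2+\epsilon^2}
\le C\int_{J+[-r_0,r_0]}\frac{d\rho}{\epsilon+\kappa(\rho e_\theta)} .
$$
\end{lem}

\noindent{\bf Proof}

On the real line put
$$\sigma=\epsilon+|P|+\min(|P'|,|P'|^2),\qquad l=\min(1,\sqrt\sigma).$$
By (\ref{kP}) it suffices to prove the inequality with $\sigma$ in place of $\epsilon+\kappa$.

\medskip
{\em Rescaling.} Fix $\rho_0$, write $\sigma_0=\sigma(\rho_0)$ and $l_0=l(\rho_0)$, and put
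$$Q(u)=P(\rho_0+l_0u)/\sigma_0,\qquad\epsilon_0=\epsilon/\sigma_0 .$$
Then $1\le\epsilon_0+|Q(0)|+|Q'(0)|\le2$. Indeed, if $\sigma_0\le1$ then $\epsilon_0+|Q(0)|+|Q'(0)|^2=1$. If $\sigma_0>1$ then $l_0=1$ and $|P'(\rho_0)|\le\sigma_0$.

By (\ref{ode}), $|Q''|\le D|Q'|+2$ on the real line. By Gronwall's inequality, $|Q'|,|Q''|\le C$ on $[-1,1]$. For small $r_0$ it follows that
\begin{equation}\label{normal}
\tfrac12\le\epsilon_0+|Q(u)|+|Q'(u)|\le3,\qquad|u|\le r_0 .
\end{equation}
The ratio $\sigma(\rho_0+l_0u)/\sigma_0$ equals $\epsilon_0+|Q(u)|$ plus a number between $|Q'(u)|$ and $|Q'(u)|^2$. Hence $l(\rho)\asymp l(\rho_0)$ whenever $|\rho-\rho_0|\le r_0l(\rho_0)$.

\medskip
{\em Partition of unity.} Fix a smooth $\chi\ge0$, supported in $[-r_0,r_0]$, with $\chi(0)>0$, and put
$$
Z(\rho)=\int\chi\Big(\frac{\rho-\rho_0}{l(\rho_0)}\Big)\frac{d\rho_0}{l(\rho_0)} .
$$
The slow variation of $l$ gives $Z\asymp1$ and $|Z'|\le C/l$. Insert $Z(\rho)/Z(\rho)$ in the two integrals of the lemma, change the order of integration, and substitute $\rho=\rho_0+l_0u$. Each becomes an integral with respect to $d\rho_0/\sigma(\rho_0)$ over $J+[-r_0,r_0]$. With $\Phi(\zeta)=\bar\zeta/(|\zeta|^2+\epsilon_0^2)$, it remains to show that
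\begin{equation}\label{model}
\Big|\int\tilde\psi(u)e^{itl_0u}\Phi(Q(u))du\Big|+\int_{-r_0}^{r_0}\frac{\epsilon_0\,du}{|Q(u)|^2+\epsilon_0^2}\le C
\end{equation}
for functions $\tilde\psi$ supported in $[-r_0,r_0]$ with $|\tilde\psi|,|\tilde\psi'|\le C$.

\medskip
{\em The local bound.} Let $u_0$ minimize $|Q|$ on $[-r_0,r_0]$. If $\epsilon_0+|Q(u_0)|\ge1/4$, both integrands in (\ref{model}) are bounded. Otherwise $|Q'(u_0)|\ge1/4$ by (\ref{normal}). For small $r_0$ we then have
$$|Q(u)|\ge\tfrac12|Q(u)-Q(u_0)|\ge|u-u_0|/10,\qquad|u|\le r_0,$$
and this bounds the second integral.

For the first integral let $Q_1(u)=Q(u_0)+Q'(u_0)(u-u_0)$. Then $|Q-Q_1|\le C(u-u_0)^2$. So, for small $r_0$, the segment from $Q(u)$ to $Q_1(u)$ stays at distance at least $|u-u_0|/20$ from the origin. Since $|\nabla\Phi(\zeta)|\le C|\zeta|^{-2}$, we get $|\Phi(Q)-\Phi(Q_1)|\le C$. We may therefore replace $Q$ by $Q_1$.

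Write $Q_1(u)=Q'(u_0)(u-u_1-iu_2)$ with $u_1,u_2$ real. Then
$$
\Phi(Q_1(u))=\frac1{Q'(u_0)}\,\frac{u-u_1+iu_2}{(u-u_1)^2+u_2^2+\epsilon_0^2/|Q'(u_0)|^2}.
$$
This is a combination of a Poisson kernel and a conjugate Poisson kernel, and its Fourier transform is bounded by $2\pi/|Q'(u_0)|\le8\pi$. The Fourier transform of $\tilde\psi$ has $L_1$ norm at most $C(\|\tilde\psi\|_2+\|\tilde\psi'\|_2)\le C$. Parseval's identity now gives (\ref{model}).\hfill$\Box$

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Andrews, G.E. (1963). A lower bound for the volume of strictly convex bodies with many boundary lattice points. {\em Trans. Amer. Math. Soc.} 106, 270--279.

Belomestny, D. and Goldenshluger, A. (2021). Density deconvolution under general assumptions on the distribution of measurement errors. {\em Ann. Statist.} 49, 615--649.

Bene\v{s}ov\'a, M., Van Es, B. and Tegelaar, P. (2011). Bivariate uniform deconvolution. arXiv:1101.0935.

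Beretti, T. (2024). The Fourier transform of planar convex bodies and discrepancy over intervals of rotations. arXiv:2408.15412.

Brandolini, L. and Travaglini, G. (2022). Irregularities of distribution and geometry of planar convex sets. {\em Adv. Math.} 396; arXiv:2104.12017.

Comte, F. and Lacour, C. (2013). Anisotropic adaptive kernel deconvolution. {\em Ann. Inst. H. Poincar\'e Probab. Statist.} 49, 569--609.

Delaigle, A. and Meister, A. (2011). Nonparametric function estimation under Fourier-oscillating noise. {\em Statist. Sinica} 21, 1065--1092.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. {\em Ann. Statist.} 19, 1257--1272.

Goldenshluger, A. and Kim, T. (2021). Density deconvolution with non-standard error distributions: rates of convergence and adaptive estimation. {\em Electron. J. Statist.} 15, 3394--3427.

Groeneboom, P. and Jongbloed, G. (2003). Density estimation in the uniform deconvolution model. {\em Statist. Neerlandica} 57, 136--157.

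Hal\'asz, G. (1977). Estimates for the concentration function of combinatorial number theory and probability. {\em Period. Math. Hungar.} 8, 197--211.

Hall, P. and Meister, A. (2007). A ridge-parameter approach to deconvolution. {\em Ann. Statist.} 35, 1535--1558.

H\"ormander, L. (1983). {\em The Analysis of Linear Partial Differential Operators I.} Springer.

Nguyen, H. and Vu, V. (2011). Optimal inverse Littlewood--Offord theorems. {\em Adv. Math.} 226, 5298--5319.

Podkorytov, A.N. (1991). The asymptotic of a Fourier transform on a convex curve. {\em Vestnik Leningrad Univ. Math.} 24, 57--65.

P\'olya, G. (1918). \"Uber die Nullstellen gewisser ganzer Funktionen. {\em Math. Z.} 2, 352--383.

R\'enyi, A. and Sulanke, R. (1963). \"Uber die konvexe H\"ulle von $n$ zuf\"allig gew\"ahlten Punkten. {\em Z. Wahrsch. Verw. Gebiete} 2, 75--84.

Scricciolo, C. (2026). Adaptive minimax multivariate $L^1$-deconvolution: harmonic-mean rates under noise filtering, and a 1-Wasserstein equivalence. arXiv:2610.11760.

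Tsybakov, A.B. (2009). {\em Introduction to Nonparametric Estimation.} Springer.

Van Es, B. (2011). Combining kernel estimators in the uniform deconvolution problem. {\em Statist. Neerlandica} 65, 275--296.

\endgroup

\end{document}
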